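# The Exact Cost of Learning Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum volume set is a smallest set, under a known reference measure, that has probability at least $\alpha$ under an unknown distribution. Scott and Nowak bounded the error of estimating such a set by a uniform convergence penalty. We determine the best possible guarantee, including its constant. Given finitely many classes of candidate sets, described by their sizes, volumes and best masses, we give a formula for the smallest volume at which mass $\alpha$ can be learned. A rule based on exponential weights attains it for every distribution, up to a mass error that does not depend on the sizes of the classes. Below it, every rule fails with probability tending to one in the worst case. We deduce an oracle inequality with leading constant one and no distributional assumptions, whose penalty multiplier has the optimal order $(1-\alpha)^{-1/2}$. We also show that no rule satisfies the oracle inequality as originally stated.

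## 1 Introduction

Let $P$ be a distribution and $\mu$ a reference measure on a space $\mathcal X$. For $0<\alpha<1$ put
$$\mu^*_\alpha=\inf\{\mu(G):P(G)\ge\alpha\}.$$
A minimizer is called a minimum volume set (MV-set). Such sets serve as prediction regions and as acceptance regions in anomaly detection. We wish to estimate one from $n$ independent draws from $P$, with $\mu$ known.

The basic finite sample result is Theorem 1 of Scott and Nowak [2005], cited below as SN. Let $\phi$ be a *complexity penalty* for a class $\mathcal G$: with probability $1-\delta$, the true and empirical masses of every $G\in\mathcal G$ differ by at most $\phi(G)/2$. Their rule MV-ERM then returns a set $\widehat G\in\mathcal G$ of mass at least $\alpha-\phi(\widehat G)$ that is no larger than any member of $\mathcal G_\alpha=\{G\in\mathcal G:P(G)\ge\alpha\}$. For a countable class with prefix codelengths $[\![G]\!]$ they take
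$$\phi(G)=\sqrt{2\,\frac{[\![G]\!]\log2+\log(2/\delta)}{n}}.\tag{1}$$
For a penalized rule, MV-SRM, their Theorem 4 asserts
$$\mathcal E(\widehat G)\le\Big(1+\frac1{\gamma_\alpha}\Big)\inf_{G\in\mathcal G_\alpha}\{\mu(G)-\mu^*_\alpha+\phi(G)\}.\tag{2}$$
Here $\mathcal E(G)=(\mu(G)-\mu^*_\alpha)_++(\alpha-P(G))_+$, and $\gamma_\alpha$ is the density level of the MV-set. The factor $1/\gamma_\alpha$ can be of order $1/(1-\alpha)$.

This paper replaces these bounds by an exact relation between mass, volume and sample size. One case shows its form. Suppose that one of $M$ sets of volume $v$ has mass $\alpha$, and that we want mass $\alpha$ within volume $u$, where $v<u<\alpha$. As $M\to\infty$, the necessary and sufficient sample size in the worst case is
$$n=(1+o(1))\,\frac{(1-u)\log M}{(1-\alpha)\,\mathrm{kl}(u\|v)},$$
where kl is binary relative entropy. No rule that selects one of the $M$ sets achieves this with $n=O(\log M)$.

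Section 2 defines the general formula and a rule that attains it. Section 3 gives the converse and an extension to infinite classes. Section 4 derives the new oracle inequality and shows that (2) is unattainable. Section 5 discusses limitations. The longer proofs are in the appendices.

### 1.1 Previous work

The asymptotic theory of empirical MV-sets is due to Polonik [1997]. Recent work on small prediction sets [Gao et al., 2025a,b,c, Le Bars and Humbert, 2025] adds algorithms and conformal calibration, and passes from sample to population through uniform convergence, as SN do. Srinivas [2025] trades coverage against length for intervals in an online model. For finite classes, the sharpest published guarantee we know comes from the relative entropy form of the Occam bound [Langford, 2005]. Section 3.1 shows that it is optimal when no extra volume is allowed, and that it otherwise loses an unbounded factor in sample size.

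The closest result in spirit is Vovk's [1998] determination of the optimal constants for adversarial prediction with expert advice. We also borrow the following tools.

- Exponential weights and their logarithmic potential are due to Vovk [1990], Littlestone and Warmuth [1994] and Cesa-Bianchi et al. [1997]. The conversion to a batch rule follows Cesa-Bianchi et al. [2004].
- Weighted votes over sets appear in Gasparin and Ramdas [2024], and mixing along a convex hull in Provost and Fawcett [2001].
- Removing randomization goes back to Dvoretzky et al. [1951]. Noarov and Roth [2026] use one random seed per cell, as we do.
- The lower bounds adapt the strong converse and soft covering arguments of information theory [Wolfowitz, 1957, Wyner, 1975].

### 1.2 Connection to excess mass

The Lagrangian of the MV-set problem is $1-P(G)+\lambda\mu(G)$, which is one minus the excess mass of Hartigan [1987] and Müller and Sawitzki [1991]. For each $\lambda$ we find the smallest value of this quantity that a learner can guarantee. Linear programming duality then gives the smallest volume.

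### 1.3 Notation

Throughout, $\mu$ is a nonatomic probability measure. An infinite measure may first be restricted to a set of finite measure containing the candidates, when there is one, and normalized. No assumption is made on $P$.

The sample is $S=(X_1,\dots,X_n)$ with $n\ge2$, and $\widehat P$ is its empirical measure. We write $\beta=1-\alpha$ and
$$\mathrm{kl}(a\|y)=a\log\frac ay+(1-a)\log\frac{1-a}{1-y}.$$
A *randomized set* is a measurable $h:\mathcal X\to[0,1]$, with $\mu(h)=\int h\,d\mu$ and $P(h)=\int h\,dP$. Rules may use auxiliary randomness, but they return ordinary sets. The letter $C$ denotes absolute constants. For infinite classes we make the usual measurability assumptions.

## 2 Minimum Volume Sets and Exponential Weights

For $b\in[0,1]$ and $s,z>0$, set $I(s;b,z)=0$ if $s\le b+z$, and otherwise
$$I(s;b,z)=s\,\mathrm{kl}\Big(1-\frac bs\,\Big\|\,\frac zs\Big)=(s-b)\log\frac{s-b}{z}+b\log\frac b{s-z}.$$
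This function is continuous. Where it is positive, differentiation shows that it strictly increases in $s$ and strictly decreases in $b$ and $z$. It tends to infinity as $s\to\infty$, and as $z\to0$ when $s>b$. For $\epsilon>0$, let $\Phi(b,z,\epsilon)$ be the unique $s$ with $I(s;b,z)=\epsilon$.

**Definition 1.** *A* profile *is a list $\Pi=(p_k,v_k,\epsilon_k)_{k=1}^K$ with $p_k\in[0,1]$, $v_k\in(0,1]$ and $\epsilon_k>0$. Its* learnable volume *at level $\alpha$ is*
$$\Psi_\alpha(\Pi)=\sup_{\lambda>0}\frac{\rho(\lambda)-\beta}{\lambda},\qquad \rho(\lambda)=\min\Big\{1,\ \lambda,\ \min_k\Phi(1-p_k,\lambda v_k,\epsilon_k)\Big\}.$$

Let $v_{\min}=\min_kv_k$. We have $\rho(\lambda)\le\lambda$ always, and $\rho(\lambda)=1$ for $\lambda\ge1/v_{\min}$. The supremum may therefore be restricted to $\beta\le\lambda\le1/v_{\min}$. It follows that $\Psi_\alpha(\Pi)$ is at least $\alpha v_{\min}$, is continuous in $(\alpha,\Pi)$, and is nonincreasing in each $p_k$.

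Consider nonempty classes $\mathcal G^1,\dots,\mathcal G^K$ such that
$$\log|\mathcal G^k|\le n\epsilon_k\qquad\text{and}\qquad\mu(G)\le v_k\ \text{ for all }G\in\mathcal G^k.\tag{3}$$
Let $\widehat p_k=\max_{G\in\mathcal G^k}\widehat P(G)$ and $\widehat\Pi=(\widehat p_k,v_k,\epsilon_k)_k$.

**Theorem 1.** *Under (3), the rule MV-EW defined below always returns a set with*
$$\mu(\widehat G)\le\Psi_\alpha(\widehat\Pi).$$
*For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P(\widehat G)\ge\alpha-4\sqrt{\frac{\log(2Kn/\delta)}n}.$$

The sizes of the classes enter only through $\Psi_\alpha$. The classes can also help one another. As the $\epsilon_k$ tend to zero, $\Psi_\alpha$ tends to the lower convex envelope of the points $(p_k,v_k)$, $(0,0)$ and $(1,1)$, which may lie below what any one class provides.

The rule has three steps.

**Voting.** Fix $\epsilon>0$ and $0\le b<s\le1$. Let $z\in(0,s-b)$ solve $I(s;b,z)=\epsilon$, and put
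$$\theta=\frac{zb}{(s-b)(s-z)}\in[0,1),\qquad \ell(w)=-\log\big(\theta+(1-\theta)w\big).$$
Let $1/r$ be the zero of the tangent line to $\ell$ at $w=z/s$.

Given a finite class and points $x_1,x_2,\dots$, assign to $G$ at time $t$ the weight $\theta^{\#\{i<t:\,x_i\notin G\}}$, with $0^0=1$. Let $w_t(x)$ be the fraction of the total weight carried by sets containing $x$, or $0$ if all weights vanish. Define
$$h_t=\min\{1,rw_t\}.$$
If every set in the class has volume at most $v$, then $\mu(h_t)\le rv$.

**Lemma 1.** *If the class has at most $e^{m\epsilon}$ members, and one of them misses at most $bm$ of the points $x_1,\dots,x_m$, then*
$$\frac1m\sum_{t=1}^m\big(1-h_t(x_t)\big)\le s-rz.$$

Let $h_{k,b,s}=n^{-1}\sum_{t\le n}h_t$ be the average vote obtained from $\mathcal G^k$ and $S$ with $\epsilon=\epsilon_k$.

**Mixing.** Each vote comes with a pair of bounds (volume, missed mass). The next lemma combines them.

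**Lemma 2.** *Fix a profile $\Pi$ and an integer $m\ge1$. For each $k$ and each multiple $s$ of $1/m$ in $(1-p_k,1]$, form the pair $(rv_k,\,s-rz)$, with $z$ and $r$ computed from $(\epsilon_k,1-p_k,s)$. Add the pairs $(0,1)$ and $(1,0)$. Some convex combination of these pairs is coordinatewise at most $(\Psi_\alpha(\Pi),\,\beta+1/m)$.*

Apply Lemma 2 to $\widehat\Pi$ with $m=n$. Let $h$ be the corresponding combination of the functions $h_{k,1-\widehat p_k,s}$ and the constants $0$ and $1$.

**Rounding.** The last step turns $h$ into a set, even when $P$ is singular or has atoms.

**Lemma 3.** *Fix $u_0>0$. Let $h$ be a randomized set with finitely many values, possibly depending on $S$. One can construct a set $\widehat G$ with $\mu(\widehat G)\le\max\{\mu(h),u_0\}$ such that, for all $P$ and $t>0$,*
$$\Pr\big(P(\widehat G)<P(h)-1/n-t\big)\le e^{-nt^2/3}.$$

MV-EW returns this set, with $u_0=\alpha v_{\min}$. The three lemmas are proved in Appendix A.

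*Proof of Theorem 1.* The volume bound follows from Lemmas 2 and 3.

Put $L=\log(2Kn/\delta)$. There are at most $Kn^2$ triples $(k,b,s)$ in which $b<s$ are multiples of $1/n$. For a fixed triple, $h_t$ depends only on $X_1,\dots,X_{t-1}$. By the Hoeffding–Azuma inequality and a union bound, with probability $1-\delta/2$ every triple satisfies
$$P(h_{k,b,s})\ge\frac1n\sum_th_t(X_t)-\sqrt{L/n}.$$
Lemma 1 applies to each triple used in $h$, because there $b=1-\widehat p_k$. Lemma 2 therefore gives $P(h)\ge\alpha-1/n-\sqrt{L/n}$. With probability $1-\delta/2$, rounding loses at most $1/n+\sqrt{3L/n}$. Since $nL\ge2\log4$, the total loss is at most $4\sqrt{L/n}$. □

## 3 A Matching Lower Bound

Say that $P$ *fits* the profile if each $\mathcal G^k$ has a member of mass at least $p_k$.

**Theorem 2.** *Fix $\alpha$, a profile $\Pi$, and $0\le u<\Psi_\alpha(\Pi)$. There exist $\tau>0$ and, for each $n$, classes satisfying (3), such that every sequence of rules obeys*
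$$\inf_P\ \Pr\big(\mu(\widehat G)\le u\ \text{ and }\ P(\widehat G)\ge\alpha-\tau\big)\longrightarrow0.$$
*The infimum is over distributions with bounded densities that fit $\Pi$. The rules may know $\Pi$ and may return any measurable set.*

The proof is in Appendix B.

Call $u$ *attainable* at sample size $n$ if, for all classes satisfying (3), some rule achieves $\mu(\widehat G)\le u$ and $P(\widehat G)\ge\alpha$ with probability $1-\delta$ under every $P$ that fits $\Pi$. Let $u_n$ be the infimum of the attainable values.

**Corollary 1.** *For every profile and all $\alpha,\delta\in(0,1)$,*
$$\lim_{n\to\infty}u_n=\Psi_\alpha(\Pi).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, run MV-EW at level $\alpha+4\sqrt{\log(4Kn/\delta)/n}$. By Hoeffding's inequality, $\widehat p_k\ge p_k-n^{-1/3}$ for all $k$ with probability tending to one, uniformly in $P$. Now use the monotonicity and continuity of $\Psi$. □

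### 3.1 Example: A Single Class

Let $K=1$ and $0<u<\alpha$. Substituting $s=\beta+\lambda u$ in Definition 1 shows that $\Psi_\alpha(p,v,\epsilon)\le u$ if and only if $\epsilon\le J$, where
$$J=\min_{\beta/(1-u)\le s\le1}I\Big(s;\ 1-p,\ (s-\beta)\frac vu\Big).$$
When $J>0$, the critical sample size for $M$ sets is thus $(\log M)/J$. Three cases are instructive.

*No extra volume ($u=v<\alpha<p$).* The objective decreases in $s$, so $J=\mathrm{kl}(p\|\alpha)$. This is the relative entropy Occam bound, which sharpens the value $(p-\alpha)^2/2$ given by (1). A rule that returns a member of the class has volume at most $v$, so by Theorem 2 it cannot do better at any budget $u$.

*No missing mass ($v<u<\alpha=p$).* With $x=1-\beta/s$, the objective is $s\,\mathrm{kl}(x\|xv/u)$. The second factor is convex and nonnegative in $x$ and vanishes at $0$, so the objective increases in $s$. Hence
$$J=\frac{\beta\,\mathrm{kl}(u\|v)}{1-u}.$$
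For comparison, one may select a set by the Occam bound and pad it with a uniform share of its complement. This gives the exponent $\mathrm{kl}\big(\beta\,\|\,\beta\frac{1-v}{1-u}\big)$, which as $u\downarrow v$ is smaller than $J$ by the factor $\alpha/v$. For $\alpha=0.95$, $v=0.01$ and $u=0.02$, padding calls for about $3.7\times10^5\log M$ points, while MV-EW needs about $5\times10^3\log M$.

*Small volumes ($v<u<\alpha<p$).* From $\mathrm{kl}(a\|y)\ge a\log(1/y)-\log2$ we get
$$J\ge(p-\alpha)\log(u/v)-\log2.$$
When $u/v$ is large, as is common in high dimension, $n$ may therefore be an arbitrarily small multiple of $\log M$. In that range the penalty (1) exceeds one.

### 3.2 Infinite Classes

Let $\mathbb S(\mathcal G,N)$ be the shatter coefficient of $\mathcal G$, that is, its largest number of distinct traces on $N$ points.

**Theorem 3.** *Let $N/n\to\infty$. Corollary 1 remains true when $|\mathcal G^k|$ in (3) is replaced by $\mathbb S(\mathcal G^k,N)$.*

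The proof, in Appendix C, combines Lemma 1 with the hold-one-out device of Cesa-Bianchi et al. [1997] and the reverse martingale argument of Aden-Ali et al. [2023].

## 4 Oracle Inequalities

We first give a simple upper bound on $\Psi_\alpha$. With $d=s-b-z>0$,
$$I(s;b,z)\ge(z+d)\log(1+d/z)-d\ge\frac{d^2}{2(z+d/3)}.$$
Thus $\Phi(b,z,\epsilon)\le b+z+\sqrt{2z\epsilon}+\epsilon$. Only $\lambda\ge\beta$ matters in Definition 1, so
$$\Psi_\alpha(\Pi)\le\min_k\Big\{v_k+\sqrt{\frac{2v_k\epsilon_k}\beta}+\frac{\epsilon_k+(\alpha-p_k)_+}\beta\Big\}.\tag{4}$$

**Theorem 4.** *Let $\mathcal G$ be countable, with positive integer prefix codelengths. Put $e(G)=[\![G]\!]\log2/n$ and $\eta_n=C\sqrt{\log(n/\delta)/n}$. There is a rule such that, for every $P$, with probability at least $1-2\delta$, we have $P(\widehat G)\ge\alpha-\eta_n$ and*
$$\mu(\widehat G)\le\inf_{G\in\mathcal G}\Big\{\mu(G)+\sqrt{\frac{2\mu(G)e(G)}{1-\alpha}}+\frac{e(G)+(\alpha-P(G))_+}{1-\alpha}\Big\}+\eta_n.\tag{5}$$
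*On the same event, with $\phi$ as in (1),*
$$\mathcal E(\widehat G)\le\inf_{G\in\mathcal G_\alpha}\Big\{\mu(G)-\mu^*_\alpha+\frac{3\,\phi(G)}{2\sqrt{1-\alpha}}\Big\}+2\eta_n.\tag{6}$$

*Proof.* Use the nonempty classes among
$$\{G:\mu(G)\le j/n,\ [\![G]\!]\le l\},\qquad 1\le j\le n,\quad 1\le l\le2n.$$
By Kraft's inequality, such a class has at most $2^l$ members. Run MV-EW at level $\alpha-t$, where $t=\sqrt{\log(1/\delta)/(2n)}$. If $\alpha\le t$, return $\emptyset$ instead; if all the classes are empty, return $\mathcal X$.

Fix $G$ within $1/n$ of the infimum in (5). If $e(G)\ge\beta$, then (5) is trivial. Otherwise $G$ belongs to the class with $l=[\![G]\!]$ and some $j/n\le\mu(G)+1/n$. With probability $1-\delta$ we have $\widehat P(G)\ge P(G)-t$. Theorem 1 and (4) then give (5), since rounding the volume up costs at most $1/n+\sqrt{2/n}$. The mass bound also comes from Theorem 1.

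For (6), let $x=\phi(G)/\sqrt\beta$. For $G\in\mathcal G_\alpha$, the terms following $\mu(G)$ inside the braces of (5) sum to at most $x+x^2/2$. This is at most $3x/2$ when $x\le1$. When $x>1$, use $\mu(\widehat G)\le1$. □

### 4.1 Example: Union of VC Classes

Let $\mathcal H^1,\mathcal H^2,\dots$ have VC dimensions $1\le V_1<V_2<\cdots$, and put $e_k=(V_k\log n+\log(1/\delta))/n$. Draw $n$ additional points. For each trace of $\mathcal H^k$ on them, keep one set whose volume is within $1/n$ of the infimum for that trace. By Sauer's lemma the kept sets have a prefix code with $e(G)\le Ce_k$.

For $nt\ge8$, the probability that some member of a class $\mathcal D$ has mass above $t$ yet misses the sample is at most $2\,\mathbb S(\mathcal D,2n)2^{-nt/2}$ [Blumer et al., 1989]. Apply this to differences of two members of $\mathcal H^k$, with confidence $\delta2^{-k}$. It follows that each $G\in\mathcal H^k$ loses at most $Ce_k$ in mass when replaced by its representative. So (5) gives, with probability $1-3\delta$,
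$$\mathcal E(\widehat G)\le\inf_k\inf_{G\in\mathcal H^k_\alpha}\Big\{\mu(G)-\mu_\alpha^*+C\sqrt{\frac{\mu(G)e_k}{1-\alpha}}+\frac{Ce_k}{1-\alpha}\Big\}+C\eta_n.$$

### 4.2 The Optimal Multiplier

For $P$ with density $f$, the level $\gamma_\alpha$ is a number such that MV-sets lie between $\{f>\gamma_\alpha\}$ and $\{f\ge\gamma_\alpha\}$, up to null sets. The next result applies to every rule, including rules that give up mass.

**Theorem 5.** *Fix $\delta<1/2$ and $\alpha\ge7/8$, and let $\phi$ be given by (1). Let $A$ and $B$ be finite functions and let $\xi_n\to0$. Suppose that for each $n$ and each finite prefix coded class, some rule satisfies*
$$\mathcal E(\widehat G)\le\inf_{G\in\mathcal G_\alpha}\big\{A(\gamma_\alpha)(\mu(G)-\mu_\alpha^*)+B(\gamma_\alpha)\phi(G)\big\}+\xi_n$$
*with probability $1-\delta$, for every $P$ with a bounded density and a unique level $\gamma_\alpha$. Then for all $0<y\le1/8$,*
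$$B\Big(\frac{3\beta}{2y(1-y)}\Big)\ge\frac1{10\sqrt{\beta\log(1/y)}}.$$

The proof is in Appendix D. Taking $y=1/8$ shows that a multiplier depending only on $\alpha$ must be at least $1/(15\sqrt{1-\alpha})$. The multiplier in (6) is therefore optimal up to a constant.

Taking $y=\beta$ makes the argument of $B$ exceed one, so (2) would require $2\ge1/(10\sqrt{\beta\log(1/\beta)})$. This is false for $\alpha=0.9999$. Hence no rule satisfies (2), and no absolute constant factor repairs it.

The faulty step is in the third case of Appendix E of SN. There the quantity $\mu(\widehat G)-\mu^*_\alpha$ is bounded above by $1+1/\gamma_\alpha$ times itself, although it is negative. Their Theorem 1 is not affected.

### 4.3 Arbitrary Penalties

For general penalties, including data-dependent ones, a reweighting of MV-SRM gives a valid inequality.

**Proposition 1.** *Let $\phi$ be any complexity penalty. Let $\widehat G$ minimize $\mu(G)+(1+1/\beta)\phi(G)$ over $G\in\mathcal G$ subject to $\widehat P(G)\ge\alpha-\phi(G)/2$. For every $P$, with probability at least $1-\delta$,*
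$$\mathcal E(\widehat G)\le\inf_{G\in\mathcal G_\alpha}\{\mu(G)-\mu^*_\alpha+(1+1/\beta)\phi(G)\}.$$

*Proof.* On the event that defines the penalty, all of $\mathcal G_\alpha$ is feasible, and $d=(\alpha-P(\widehat G))_+\le\phi(\widehat G)$.

If $d>0$, the complement of $\widehat G$ has mass $\beta+d$. It contains a set with a fraction $d/(\beta+d)$ of its volume and at least that fraction of its mass, as one sees by averaging over the cyclic shifts of Appendix A. Hence $\mu^*_\alpha\le\mu(\widehat G)+d/\beta$, which also holds when $d=0$. It follows that $\mathcal E(\widehat G)\le\mu(\widehat G)-\mu^*_\alpha+(1+1/\beta)\phi(\widehat G)$, and the definition of $\widehat G$ finishes the proof. □

## 5 Conclusions

The function $\Psi_\alpha$ is the exact worst-case limit for learning MV-sets from classes of given size or shatter coefficient. It gives an oracle inequality with leading constant one and a multiplier of optimal order.

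The exactness is a worst-case statement: particular classes can be easier, and we do not determine the exact constant in terms of VC dimension. For very small classes, the remainder in Theorem 1 exceeds (1) by a factor of order $\sqrt{\log n}$. The output of MV-EW lies outside the candidate classes, which Section 3.1 shows to be unavoidable. Computing it requires sums over those classes, and we make no claim of efficiency.

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $y=z/s$, and write the tangent to $\ell$ at $y$ as $w\mapsto B(1-rw)$, with $B>0$. The function $\ell$ is convex and nonnegative on $[0,1]$, so
$$\ell(w)\ge B(1-rw)_+=B\big(1-\min\{1,rw\}\big).$$
Observing $x_t$ multiplies the total weight by $\theta+(1-\theta)w_t(x_t)$. The total weight starts at no more than $e^{m\epsilon}$ and ends at no less than $\theta^{bm}$. With the convention $0\cdot\infty=0$, this gives
$$\frac Bm\sum_t\big(1-h_t(x_t)\big)\le\frac1m\sum_t\ell(w_t(x_t))\le\epsilon+b\log(1/\theta).$$
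Direct substitution shows that $\theta+(1-\theta)y=z/(s-b)$, and therefore
$$s\,\ell(y)-b\log(1/\theta)=I(s;b,z)=\epsilon.$$
Thus $\epsilon+b\log(1/\theta)=s\,\ell(y)=B(s-rz)$. □

*Proof of Lemma 2.* Denote the pairs by $(V_j,E_j)$. We claim that
$$\min_j(E_j+\lambda V_j)\le\rho(\lambda)+1/m\qquad\text{for all }\lambda>0.$$
The pairs $(0,1)$ and $(1,0)$ give the values $1$ and $\lambda$. Suppose that $\Phi_k=\Phi(1-p_k,\lambda v_k,\epsilon_k)\le1$, and take $s=\lceil m\Phi_k\rceil/m$. Then $I(s;1-p_k,\lambda v_k)\ge\epsilon_k$, so the value $z$ belonging to $s$ is at least $\lambda v_k$. Hence $s-rz+\lambda rv_k\le s\le\Phi_k+1/m$, which proves the claim.

Now minimize $\sum_jq_jV_j$ over probability vectors $q$ with $\sum_jq_jE_j\le\beta+1/m$. This program is feasible, and by duality its value is
$$\max_{\nu\ge0}\ \min_j\{V_j+\nu(E_j-\beta-1/m)\}.$$
The choice $\nu=0$ gives $0$. By the claim, $\nu=1/\lambda$ gives at most $(\rho(\lambda)-\beta)/\lambda\le\Psi_\alpha(\Pi)$. □

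*Proof of Lemma 3.* Before seeing the data, partition $\mathcal X$ into finitely many cells $D$ of volume at most $u_0/n^2$. Split each cell into pieces on which $h$ is constant. Because $\mu$ is nonatomic, there is a measurable $T:\mathcal X\to[0,1)$ that is uniformly distributed, under normalized $\mu$, on every piece of positive volume.

Draw independent uniform variables $W_D$ on $[0,1)$. If $D$ contains a sample point, put all of $D$ in $\widehat G$. Otherwise include those $x\in D$ for which
$$(T(x)+W_D)\bmod1<(1-1/n)h(x).$$
Then $\mu(\widehat G)\le(1-1/n)\mu(h)+u_0/n\le\max\{\mu(h),u_0\}$.

Let $p_D=P(D)$, and call $D$ empty if it contains no sample point. Given $S$, the variables $Y_D=P(\widehat G\cap D)$ for empty $D$ are independent, lie in $[0,p_D]$, and have means $(1-1/n)\int_Dh\,dP$. Hence
$$P(\widehat G)\ge P(h)-1/n-Z,\qquad Z=\sum_{D\text{ empty}}\big(\mathbf E[Y_D\mid S]-Y_D\big).$$
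Use $e^x\le1+x+x^2e^{|x|}/2$ and $\mathrm{Var}(Y_D\mid S)\le p_D^2/4$. For $0\le\zeta\le n/2$ they give
$$\mathbf E[e^{\zeta Z}\mid S]\le\prod_{D\text{ empty}}\big(1+\zeta^2p_D^2e^{np_D/2}/8\big).$$
Any given family of cells is entirely empty with probability $(1-\sum p_D)^n\le\prod e^{-np_D}$. Expanding the product and using $pe^{-np/2}\le1/n$, we obtain
$$\mathbf Ee^{\zeta Z}\le\prod_D\big(1+\zeta^2p_D^2e^{-np_D/2}/8\big)\le e^{\zeta^2/(8n)}.$$
For $t\le1$, Markov's inequality with $\zeta=nt/2$ gives $\Pr(Z>t)\le e^{-nt^2/3}$. For $t>1$ the probability is zero. □

## B Proof of Theorem 2

We use a construction that also serves for Theorem 5. Fix disjoint sets $R_0,R$ of positive volume and $s\in(0,1)$. Let $P_0$ spread mass $1-s$ uniformly on $R_0$ and mass $s$ uniformly on $R$. For $k\le K$, fix $y_k\in(0,1)$ and $a_k\in[y_k,1]$ with
$$s\,\mathrm{kl}(a_k\|y_k)<\epsilon_k,\tag{7}$$
and let $M_k=\lfloor e^{n\epsilon_k}\rfloor$.

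Choose sets $A_{k,i}\subset R$, for $i\le M_k$, that are mutually independent under the uniform law on $R$, with $A_{k,i}$ having probability $y_k$. Let $g_{k,i}$ equal $a_k/y_k$ on $A_{k,i}$, $(1-a_k)/(1-y_k)$ on $R\setminus A_{k,i}$, and $1$ off $R$. For $\mathbf i=(i_1,\dots,i_K)$ define
$$dP_{\mathbf i}=\prod_kg_{k,i_k}\,dP_0.$$
Each factor raises the conditional probability of one set, given $R$, from $y_k$ to $a_k$. It preserves the mass of $R$, the other conditional probabilities, and independence.

**Lemma 4.** *Let $n\to\infty$.*

*(a) For every $\tau>0$ and every sequence of rules, the average over $\mathbf i$ of $\Pr_{P_{\mathbf i}}\big(P_{\mathbf i}(\widehat G)\ge P_0(\widehat G)+\tau\big)$ tends to zero.*

*(b) If $K=1$, the total variation distance between $P_0^n$ and the average of the $P_i^n$ tends to zero.*

*Proof.* Fix $\epsilon_k'$ strictly between the two sides of (7), and put $L_{k,i}=\prod_tg_{k,i}(X_t)$. Under $P_{\mathbf i}^n$, the variable $\log L_{k,i_k}$ is a sum of $n$ independent bounded terms. Their common law depends on neither $n$ nor $\mathbf i$, and has mean $s\,\mathrm{kl}(a_k\|y_k)$. Therefore
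$$P^n_{\mathbf i}\big(L_{k,i_k}>e^{n\epsilon'_k}\big)=o(1).\tag{8}$$

(a) Let $Q_k$ be $P_0$ multiplied by the first $k$ factors. The event in (a) implies that $(Q_k-Q_{k-1})(\widehat G)\ge\tau/K$ for some $k$. Fix $k$ and all indices other than $i_k$. Say that a set $H$ *detects* $i$ if
$$\int_H(g_{k,i}-1)\,dQ_{k-1}\ge\tau/K.$$
The functions $g_{k,i}-1$ are orthogonal in $L^2(Q_{k-1})$, with squared norms at most $1/y_k$. By Bessel's inequality, any $H$ detects at most $K^2/(\tau^2y_k)$ indices.

Let $Q$ be $P_0$ multiplied by all factors except the $k$th. It does not depend on $i_k$, and $dP^n_{\mathbf i}/dQ^n=L_{k,i_k}$. By (8), the average over $i_k$ of the probability that $\widehat G$ detects $i_k$ is at most
$$o(1)+\frac{e^{n\epsilon_k'}}{M_k}\cdot\frac{K^2}{\tau^2y_k}=o(1).$$
Average over the other indices and sum over $k$.

(b) Drop the index $k$. Under $P_0^n$, conditionally on which sample points fall in $R$, the $L_i$ are independent and identically distributed with mean one. Their truncations $L_i\mathbb I(L_i\le e^{n\epsilon'})$ have conditional variance at most $e^{n\epsilon'}$. Hence
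$$\mathbf E_{P_0}\Big|\frac1M\sum_iL_i-1\Big|\le\sqrt{e^{n\epsilon'}/M}+2P_1^n\big(L_1>e^{n\epsilon'}\big)=o(1).\qquad\square$$

*Proof of Theorem 2.* Since $u<\Psi_\alpha(\Pi)$, there are $\lambda$ and $s$ with $\beta+\lambda u<s<\rho(\lambda)$. In particular $s<1$ and $s/\lambda<1$.

Let $b_k=1-p_k$. By continuity we can choose $0<c<\min\{v_{\min},1-s/\lambda\}$ such that $z_k=\lambda(v_k-c)$ satisfies $I(s;b_k,z_k)<\epsilon_k$ for all $k$. Take $\mu(R_0)=c$ and $\mu(R)=s/\lambda$. Set
$$(y_k,a_k)=\begin{cases}\big(z_k/s,\ \max\{z_k/s,\,1-b_k/s\}\big)&\text{if }z_k<s,\\ (e^{-\epsilon_k},\,1)&\text{if }z_k\ge s.\end{cases}$$
In both cases (7) holds, $y_k\le z_k/s$, and $a_k\ge1-b_k/s$.

Let $\mathcal G^k=\{R_0\cup A_{k,i}:i\le M_k\}$. Its members have volume $c+y_ks/\lambda\le v_k$, so (3) holds. Also
$$P_{\mathbf i}(R_0\cup A_{k,i_k})=1-s+sa_k\ge p_k,$$
so every $P_{\mathbf i}$ fits $\Pi$.

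Any set $H$ with $\mu(H)\le u$ has $P_0(H)\le1-s+\lambda u=\alpha-2\tau$, where $\tau=(s-\beta-\lambda u)/2>0$. The event in the theorem therefore implies $P_{\mathbf i}(\widehat G)\ge P_0(\widehat G)+\tau$, and Lemma 4(a) applies. □

## C Proof of Theorem 3

The lower bound carries over because $\mathbb S(\mathcal G,N)\le|\mathcal G|$.

Fix $u>\Psi_\alpha(\Pi)$. By continuity, this inequality survives if we slightly increase $\alpha$, slightly increase each $\epsilon_k$ to some $\epsilon_k'$, and slightly decrease each positive $p_k$. Apply Lemma 2 to the perturbed values with a fine fixed grid. This gives a mixture, independent of $n$, with volume bound below $u$ and missed mass bound below $\beta$.

Each nonconstant component has parameters $(k,b,s)$ with $b>1-p_k$. It suffices to construct for it a randomized set $h$ with
$$\mu(h)\le rv_k+o(1),\qquad 1-P(h)\le s-rz+o_P(1),$$
uniformly over $P$ that fit $\Pi$. We then mix, round the values down to multiples of $1/n$, and apply Lemma 3 with $u_0=u$.

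*Construction.* Let $m$ range over the integers in $(n\epsilon_k/\epsilon_k',\,n]$. Given $x_1,\dots,x_{m-1}$ and $x$, draw points $Z_1,\dots,Z_{N-n}$ from $\mu$. Draw a uniform $t\in\{1,\dots,m\}$, and a uniform subset of $t-1$ of the $x_i$.

The class $\mathcal G^k$ has at most $e^{m\epsilon'_k}$ distinct traces on $x_1,\dots,x_{m-1},x,Z_1,\dots,Z_{N-n}$. Weight each trace by $\theta$ raised to its number of misses on the chosen subset. Let $w(x)$ be the weighted fraction of traces containing $x$, and define
$$H_m(x;x_1,\dots,x_{m-1})=\mathbf E\min\{1,rw(x)\}.$$
Let $h$ be the average over $m$ of $H_m(\cdot\,;X_1,\dots,X_{m-1})$.

*Volume.* If $x=Z_0$ is also drawn from $\mu$, the traces and their weights are symmetric in $Z_0,\dots,Z_{N-n}$. So $\mathbf Ew(Z_0)$ is at most the expected supremum, over $G\in\mathcal G^k$, of the fraction of these points lying in $G$. The VC inequality bounds this by $v_k+C\sqrt{(1+n\epsilon_k)/(N-n)}=v_k+o(1)$.

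*Mass.* Let $Y_m=H_m(X_m;X_1,\dots,X_{m-1})$. By the Hoeffding–Azuma inequality, $P(h)$ differs from the average of the $Y_m$ by $o_P(1)$.

Let $\mathcal F_m$ be generated by the multiset $\{X_1,\dots,X_m\}$ and by $X_{m+1},\dots,X_n$. These $\sigma$-fields decrease in $m$, and $Y_m$ is $\mathcal F_{m-1}$-measurable. The same inequality in reverse time shows that the averages of $Y_m$ and of $\mathbf E[Y_m\mid\mathcal F_m]$ differ by $o_P(1)$.

Now $\mathbf E[Y_m\mid\mathcal F_m]$ is the leave-one-out average of $H_m$ over the first $m$ points. It equals the expectation of $m^{-1}\sum_th_t(x_t)$, where $x_1,\dots,x_m$ is a uniformly random ordering of these points and the vote is taken over the traces. With probability tending to one, a fixed set of mass at least $p_k$ misses at most $bm$ of the first $m$ points for every $m$ in our range. On that event Lemma 1 gives $\mathbf E[Y_m\mid\mathcal F_m]\ge1-(s-rz)$ for all such $m$. □

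## D Proof of Theorem 5

Use the construction of Appendix B with $K=1$ and
$$\mu(R_0)=y,\quad\mu(R)=1-y,\quad s=2\beta,\quad y_1=y,\quad a_1=\tfrac34,\quad\epsilon_1=2\beta\log(1/y).$$
Condition (7) holds because $\mathrm{kl}(3/4\|y)\le\frac34\log(1/y)$.

Under $P_0$, an MV-set $G_0$ consists of $R_0$ and half of $R$. Its volume exceeds $1/2$, and its level is $2\beta/(1-y)$.

Under $P_i$, the densities on $R_0$, $A_i$ and $R\setminus A_i$ are
$$\frac{1-2\beta}y>\frac{3\beta}{2y(1-y)}>\frac\beta{2(1-y)^2}.$$
An MV-set $G_i$ consists of $R_0$ and two thirds of $A_i$. Its volume is at most $1/4$, and its unique level is the middle value, which we call $\gamma$.

Let $\mathcal G=\{G_0,G_1,\dots,G_M\}$, with $[\![G_0]\!]=1$ and $[\![G_i]\!]=1+\lceil\log_2M\rceil$ for $i\ge1$. Then $\phi(G_0)\to0$ and $\phi(G_i)\to2\sqrt{\beta\log(1/y)}$.

Under $P_0$, the assumed inequality gives $\mathcal E(\widehat G)=o(1)$ with probability $1-\delta$. A set of $P_0$-mass at least $\alpha-t$ has volume at least $1/2-t/(2\beta)$. So for large $n$ we have $\mu(\widehat G)\ge0.45$ with probability $1-\delta$.

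By Lemma 4(b), this event has probability at least $1-\delta-o(1)>\delta$ under some $P_i$. On it, $\mathcal E(\widehat G)\ge0.45-1/4=1/5$. It must intersect the event on which the assumed inequality holds, so $1/5\le B(\gamma)\phi(G_i)+\xi_n$. Let $n\to\infty$. □
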